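\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dens}{\mathsf{f}}

\begin{document}

\title{A Model Based Bootstrap with Optimal Coverage Accuracy for Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely bootstrap confidence intervals built on the nonparametric maximum likelihood estimator can match their nominal level in the current status model. Sen and Xu proved that resampling from a smooth estimate is consistent, so that the coverage error tends to zero. We propose a conditional model based bootstrap that is consistent under weaker assumptions and satisfies a finite sample bound on its coverage error. A matching lower bound holds for all consistent methods. Over a H\"older ball of any order $s>1$, a coverage error $O(r_n)$ is attainable if and only if $n^{(s-1)/3}r_n\to\infty$. Over a ball of analytic functions it is attainable if and only if $\log(1/r_n)=o(n^{1/3})$.
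\end{abstract}

\section{Introduction}\label{Intro}

In serological surveys and tumorigenicity experiments each subject is often examined only once. The examination shows whether an event, such as an infection, has already happened, but not when. This is the simplest form of interval censoring, and the resulting observations are known as current status data.

Let the event time $X\sim F$ and the examination time $T\sim G$ be independent. The data are $n$ independent copies $(T_i,\Delta_i)$ of $(T,\mathbf 1_{X\le T})$, and we want a confidence interval for $\theta_0=F(t_0)$ at a given $t_0>0$. The nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$ is the isotonic regression of the $\Delta_i$ on the $T_i$, extended to a right continuous step function. If $F$ and $G$ have continuous positive derivatives $f$ and $g$ near $t_0$, then
\begin{equation}\label{limit}
\gamma_n:=n^{1/3}\{\tilde F_n(t_0)-\theta_0\}\to\kappa\mathbb C
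\end{equation}
in distribution \citep{GW92}. Here $\kappa=\{4\theta_0(1-\theta_0)f(t_0)/g(t_0)\}^{1/3}$, and $\mathbb C=\arg\min_u\{\mathbb Z(u)+u^2\}$ has Chernoff's distribution, $\mathbb Z$ being a standard two-sided Brownian motion.

Since $\kappa$ is unknown, it is natural to estimate the law of $\gamma_n$ by resampling. Resampling pairs fails \citep{AH05}. \citet{SX13} keep the $T_i$ fixed and draw Bernoulli responses from an estimate of $F$. They show that this model based bootstrap fails if the estimate is $\tilde F_n$. Their main positive result (Theorem 2.3) is that it is consistent if the estimate is a kernel smoothed NPMLE whose bandwidth satisfies $h\to0$ and $n^{1/3}h/\log n\to\infty$. Other consistent methods for cube root problems include subsampling \citep{PRW99}, the smoothed bootstraps of \citet{K08} and \citet{SBW10}, and the reshaped bootstrap of \citet{CJN20,CJN24}. Intervals not based on $\gamma_n$ are given by \citet{BW01} and \citet{GH18}, and conservative finite sample intervals by \citet{KFP21}.

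Consistency says only that the coverage error is $o(1)$. The closest quantitative result that we know is due to \citet{HK22}. In isotonic regression with a twice continuously differentiable regression function of positive slope, they bound the error of Chernoff's approximation by $n^{-1/3}$ times a power of $\log n$. Their approximation uses the true scale constant, and the exponent $1/3$ does not improve with more smoothness.

In this paper we determine which coverage errors can be attained. In Section~\ref{Method} we change the model based bootstrap in two ways. The smooth model is a local logistic one that passes through the hypothesized value of $F(t_0)$, and the resamples are conditioned to reproduce the statistics from which the model is fitted. The coverage error then obeys a finite sample bound. Section~\ref{Lower} gives a lower bound that applies to every consistent method. In Section~\ref{Cons} we prove that the conditioning does not destroy consistency, even when the number of constraints is nearly of order $n^{1/3}$. Our confidence set therefore agrees with the interval of Sen and Xu up to $o_p(n^{-1/3})$. In Section~\ref{Tuning} the upper and lower bounds are shown to match. For example, up to a factor that diverges arbitrarily slowly, the optimal error is $n^{-1/3}$ if $F$ has two derivatives, $n^{-2/3}$ if it has three and $n^{-1}$ if it has four. For analytic $F$ it is $\exp\{-o(n^{1/3})\}$.

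Several ingredients are borrowed. Conditioning away nuisance parameters in logistic regression goes back to \citet{C58}, and resampling given a randomly perturbed, approximately sufficient statistic is the idea of \citet{BJ22}. For local likelihood see \citet{TH87}, and for bootstrap test inversion see \citet{C99}. Worst case coverage error was used as an optimality criterion, in asymptotically normal problems, by \citet{HJ95} and \citet{CCF22}. Our local limit theorem uses exponential tilting, as in \citet{BH10}, and bounds a Fourier integral by the method of \citet{B89}.

\section{Current status model}

Fix $\alpha\in(0,1)$ and let $z>0$ be the $1-\alpha/2$ quantile of $\mathbb C$. Put $\Lambda(u)=e^u/(1+e^u)$ and let $L=\Lambda^{-1}\circ F$ be the logit of $F$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $[-1,1]$. In asymptotic statements $G$ is fixed and continuous, and $F$ and $G$ have continuous positive derivatives near $t_0$.

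\subsection{A conditional bootstrap and its coverage error}\label{Method}

Choose a bandwidth $h>0$ and a degree $d\ge1$. Let
$$x_i=(T_i-t_0)/h,\qquad \cI=\{i:|x_i|\le1\},\qquad m=\#\cI,\qquad L_h(x)=L(t_0+hx).$$
Sums over $i$ run over $\cI$ unless a range is shown. Let $\cP$ be the space of polynomials of degree at most $d$, and $\cP_0$ the subspace of those vanishing at $0$. Let the $d$ entries of the vector $\psi$ be an orthonormal basis of $\cP_0$ in $L^2[-1,1]$, and put $\psi_i=\psi(x_i)$. Our working model under the hypothesis $F(t_0)=\theta$ has independent responses $Y_i$ with
\begin{equation}\label{model}
P(Y_i=1)=\Lambda\{\Lambda^{-1}(\theta)+\beta^\top\psi_i\},\qquad i\in\cI,\quad\beta\in\mathbb R^d.
\end{equation}
We do not assume that this model is correct. Its sufficient statistic for $\beta$ would typically determine all the responses, so we perturb it slightly and set
$$S={\sum}_i\Delta_i\psi_i+\rho Z,\qquad\rho=n^{-d},$$
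where $Z\sim N(0,I_d)$ is independent of the data.

The bootstrap keeps all the $T_i$, and keeps $\Delta_i^*=\Delta_i$ for $i\notin\cI$. The other responses are drawn from
\begin{equation}\label{boot}
P_\theta^*(\Delta_i^*=y_i,\ i\in\cI)\ \propto\ \Big(\frac{\theta}{1-\theta}\Big)^{\sum_iy_i}\exp\Big\{-\frac{|S-\sum_iy_i\psi_i|^2}{2\rho^2}\Big\},\qquad y\in\{0,1\}^{\cI}.
\end{equation}
Completing the square shows that, for every $\beta$, this is the law of a sample from \eqref{model} conditioned on
\begin{equation}\label{cond}
{\sum}_iY_i\psi_i+\rho Z'=S-\rho^2\beta,
\end{equation}
where $Z'$ is an independent $N(0,I_d)$ vector. Let $\tilde F_n^*$ be the NPMLE of the whole bootstrap sample.

We test $F(t_0)=\theta$ with the statistic $R=\tilde F_n(t_0)$, provided that
\begin{equation}\label{guard}
P^*_\theta\{|\tilde F_n^*(t_0)-\theta|>b\}<\alpha/2,\qquad b=(n^{-1/3}h/d)^{1/2}.
\end{equation}
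If \eqref{guard} fails we use $R=\sum_i\Delta_i$. This safeguard only serves to exclude remote values of $\theta$. With probability tending to one it is not used near $\theta_0$. Let $R^*$ be the bootstrap version of $R$, and let $U$ be an independent uniform variable on $(0,1)$. The bootstrap $p$-value and confidence set are
$$V_n(\theta)=P_\theta^*(R^*<R)+U\,P_\theta^*(R^*=R),\qquad \cC_n^*=\{\theta\in(0,1):\alpha/2<V_n(\theta)\le1-\alpha/2\}.$$

\begin{theorem}\label{thmFinite}
Suppose that $0<F<1$ on $[t_0-h,t_0+h]$. For every $n$, all examination times and every $p\in\cP$ with $p(0)=L(t_0)$, both
$$\big|P(\theta_0\in\cC_n^*\mid T_1,\dots,T_n)-(1-\alpha)\big|\quad\text{and}\quad\sup_{0\le u\le1}\big|P\{V_n(\theta_0)\le u\mid T_1,\dots,T_n\}-u\big|$$
are at most $\frac14m^{1/2}\|L_h-p\|+n^{-d}\|p-p(0)\|$.
\end{theorem}

The bound has no term for the variance of a pilot estimate and none for the error of Chernoff's approximation.

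\subsection{A lower bound for consistent methods}\label{Lower}

We say that confidence sets $\cC_n$, possibly randomized, are {\it of Chernoff type at $F$} if, for every $\delta>0$, with probability tending to one under $F$,
\begin{equation}\label{type}
\{\theta:n^{1/3}|\tilde F_n(t_0)-\theta|\le\kappa z-\delta\}\subset\cC_n\subset\{\theta:n^{1/3}|\tilde F_n(t_0)-\theta|\le\kappa z+\delta\}.
\end{equation}
The equal-tailed interval obtained from any consistent estimate of the law of $\gamma_n$ has this property. This includes the interval of Sen and Xu, subsampling and plug-in intervals, and all their corrections of order $o_p(n^{-1/3})$.

Fix $K>0$, $a\in(0,t_0)$ and $J=[t_0-a,t_0+a]$. We consider two classes of distribution functions, in both of which $f(t_0)>0$ is required.
\begin{itemize}
\item For $s>1$, $F\in\mathcal H_s$ if the H\"older norm of order $s$ of $L$ on $J$ is at most $K$. This norm is the sum of the suprema of the derivatives of order at most $k=\lceil s\rceil-1$ and the H\"older constant of $L^{(k)}$ with exponent $s-k$.
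\item $F\in\mathcal A$ if $L$ has a holomorphic extension to the disc $|t-t_0|<a$ whose supremum norm is at most $K$.
\end{itemize}
The use of the logit is a convenience, since $L$ and $F$ are equally smooth near $t_0$. For either class $\mathcal F$, put
$$\err(\cC_n,\mathcal F)=\sup_{F\in\mathcal F}\big|P_F\{F(t_0)\in\cC_n\}-(1-\alpha)\big|.$$
Call $F_0\in\mathcal F$ {\it interior} if the norm of its logit is less than $K$ and it has a continuous positive density on a neighborhood of $J$. Both classes have interior elements: take the logit to be $c(t-t_0)$ near $J$, with $c>0$ small.

\begin{theorem}\label{thmLower}
\textup{(i)} If $\cC_n$ is of Chernoff type at one interior element of $\mathcal H_s$, then $n^{(s-1)/3}\err(\cC_n,\mathcal H_s)\to\infty$.

\textup{(ii)} If $\cC_n$ is of Chernoff type at one interior element of $\mathcal A$, then $\log\{1/\err(\cC_n,\mathcal A)\}=o(n^{1/3})$.
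\end{theorem}

\subsection{Consistency of the conditional bootstrap}\label{Cons}

Accurate coverage is of little use unless the confidence set has the right location and size. This is not obvious here, because \eqref{boot} imposes $d$ very tight constraints on binary variables. The next theorem is the main technical result of the paper. Both $h$ and $d$ may depend on $n$.

\begin{theorem}\label{thmCons}
Suppose that $h\to0$ and $n^{1/3}h/d\to\infty$, and that there are $p_n\in\cP$ with $p_n(0)=L(t_0)$ and
\begin{equation}\label{approx}
\|L_h-p_n\|=o(hd^{-3/2}),\qquad\|L_h'-p_n'\|=o(h).
\end{equation}
Then $n^{1/3}b\to\infty$ and
\begin{equation}\label{consistency}
\sup_{|\theta-\theta_0|\le b}\ \sup_{x\in\mathbb R}\Big|P^*_\theta\big[n^{1/3}\{\tilde F_n^*(t_0)-\theta\}\le x\big]-P(\kappa\mathbb C\le x)\Big|\to0
\end{equation}
in probability. Moreover, $\cC_n^*$ is of Chernoff type at $F$.
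\end{theorem}

For fixed $d$ the linear Taylor polynomial always satisfies \eqref{approx}. Consistency then needs only $h\to0$, $nh^3\to\infty$ and our standing assumptions. The theorem of Sen and Xu also requires a compact support on which $f$ and $g$ are bounded away from zero and infinity, a bounded derivative of $g$, and a larger bandwidth.

\subsection{Choice of the tuning parameters}\label{Tuning}

The three theorems combine to give our main result.

\begin{theorem}\label{thmMain}
Let $r_n\in(0,1)$. Call $r_n$ attainable over $\mathcal F$ if there are confidence sets $\cC_n$, of Chernoff type at every $F\in\mathcal F$, with $\err(\cC_n,\mathcal F)=O(r_n)$.
\begin{itemize}
\item[\textup{(i)}] For $s>1$, $r_n$ is attainable over $\mathcal H_s$ if and only if $n^{(s-1)/3}r_n\to\infty$. If $\omega_n\to\infty$, $\omega_n\le\log n$, $d=\lceil\omega_n\rceil$ and $h=n^{-1/3}\omega_n^2$, then for every $s>1$ the set $\cC_n^*$ is of Chernoff type throughout $\mathcal H_s$ and
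$$\err(\cC_n^*,\mathcal H_s)=O\big(\omega_n^{2s+1}n^{-(s-1)/3}\big).$$
\item[\textup{(ii)}] $r_n$ is attainable over $\mathcal A$ if and only if $\log(1/r_n)=o(n^{1/3})$. It is then attained by $\cC_n^*$ with $d=\lceil\log(n/r_n)\rceil$ and $h=(dn^{-1/3})^{1/2}$.
\end{itemize}
\end{theorem}

The choice in (i) does not involve $s$ or $K$. For infinitely differentiable $F$ it gives an error smaller than every power of $1/n$. Part (ii) covers, for suitable $a$ and $K$, the exponential and folded normal examples of Sen and Xu.

We note three limitations. The upper bounds are for the conditional scheme; for the original smoothed bootstrap we prove only the lower bound. Optimality is among sets that agree to first order with the NPMLE interval, and smooth estimators can give shorter intervals when $F$ is smooth. Finally, the results concern the exact law \eqref{boot}, and we do not study how to sample from it efficiently.

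\section{Appendix: Proof of Theorems}

We write $\eps=n^{-1/3}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $d$ and may change from line to line.

\subsection{Proof of Theorem \ref{thmFinite}}

Condition on the $T_i$ and write $p=L(t_0)+\beta^\top\psi$, so that $|\beta|\le\sqrt2\|p-p(0)\|$. Let $Q$ be the law obtained from the true one by giving $\Delta_i$ success probability $\Lambda(p(x_i))$ for $i\in\cI$, and giving $Z$ mean $\rho\beta$. Apply \eqref{cond} with $Z'=Z-\rho\beta$. It shows that under $Q$ the law of $(\Delta_i)_{i\in\cI}$, given $S$ and $(\Delta_i)_{i\notin\cI}$, is exactly $P^*_{\theta_0}$. Whether \eqref{guard} holds depends only on the conditioning variables. Hence $V_n(\theta_0)$ is a randomized probability integral transform, and it is uniform under $Q$.

Since $\Lambda'\le1/4$, the Kullback--Leibler divergence between Bernoulli laws with logits $u$ and $v$ is at most $(u-v)^2/8$. The divergence between the true law and $Q$ is thus at most $m\|L_h-p\|^2/8+\rho^2|\beta|^2/2$. By Pinsker's inequality their total variation distance is at most $\frac14m^{1/2}\|L_h-p\|+\frac12\rho|\beta|$. Both claims follow. \ \rule{0.5em}{0.5em}

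\subsection{Proof of Theorem \ref{thmLower}}

We first study the sensitivity of coverage in the limit. For a path $\mathbb X$ let $\cE$ be the event
$$\arg\min_u\{\mathbb X(u)+2zu\}<0\le\arg\min_u\{\mathbb X(u)-2zu\}.$$
If $\mathbb X(u)=\mathbb Z(u)+\lambda u^2$, Brownian scaling and stationarity of increments give $P(\cE)=P(|\mathbb C|\le z\lambda^{-1/3})$. For $\varphi\in L^2(\mathbb R)$ define $\Psi(\varphi)=E(\mathbf 1_{\cE}\int\varphi\,d\mathbb Z)$, computed with $\lambda=1$, and put $\varphi_A(u)=A\varphi(u/A)$. Recall that $\mathbb C$ has a symmetric, continuous and positive density $f_{\mathbb C}$ \citep{G89}.

\begin{lemma}\label{lemSens}
If $\varphi\in L^2(\mathbb R)$, $|\varphi(u)|\le|u|$ and $\varphi'(0)=1$, then $\Psi(\varphi_A)\to-zf_{\mathbb C}(z)/3$ as $A\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemSens}]
The functional $\Psi$ is linear and bounded, so $\Psi(\varphi)=\int\varphi\iota$ for some $\iota\in L^2$. Define $\cE_A$ like $\cE$, with minima over $[-A,A]$. Suppose that $\mathbb X$ is $\mathbb Z$ plus a drift that vanishes at $0$ and is at least $u^2/2$. Then the two events can differ only if $\mathbb Z(u)+u^2/2-2z|u|\le0$ for some $|u|\ge A$, which has probability at most $Ce^{-cA^3}$. The event $\cE_A$ is independent of the increments of $\mathbb Z$ outside $[-A,A]$. By the Cauchy--Schwarz inequality, $\int_{|u|>A}\iota^2\le Ce^{-cA^3}$. Thus $u\iota(u)$ is integrable, and dominated convergence gives $\Psi(\varphi_A)\to\int u\iota(u)\,du$.

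This limit does not depend on $\varphi$. To evaluate it, take $\varphi(u)=u\mathbf 1_{|u|\le1}$ and $\tau=A^{-4}$, and let $\mathbb X(u)=\mathbb Z(u)+u^2+\tau\int_0^u\varphi_A$. The Cameron--Martin formula gives
$$P(\cE)=1-\alpha+\tau\Psi(\varphi_A)+O(\tau^2A^3).$$
On $[-A,A]$ the drift is $(1+\tau/2)u^2$, so also
$$P(\cE)=P\{|\mathbb C|\le z(1+\tau/2)^{-1/3}\}+O(e^{-cA^3}).$$
Subtract $1-\alpha$, divide by $\tau$ and let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLower}]
Let $F_0$ be the interior element. The symbols $L$, $f$, $\theta_0$ and $\kappa$ refer to $F_0$, and $c_1=\kappa/f(t_0)$. In case (i) let $\varphi$ be a smooth compactly supported function satisfying the conditions of Lemma~\ref{lemSens}. In case (ii) let $\varphi(u)=u^{-2}\sin^3u$. This also satisfies them, and it is entire with $|\varphi(u)|\le Ce^{3|u|}$ for complex $u$. Let $\chi$ be smooth, equal to $1$ on $J$, and compactly supported in the neighborhood where $F_0$ has a continuous positive density.

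Fix a large $A$, and define $F_n$ by its logit
$$L(t)+\tau_n\eps\,\chi(t)\,\varphi_A\Big(\frac{t-t_0}{c_1\eps}\Big),\qquad
\tau_n=\begin{cases}c_2(A\eps)^{s-1}&\text{in case (i)},\\ \exp\{-3a/(c_1A\eps)\}&\text{in case (ii)}.\end{cases}$$
The added term vanishes at $t_0$ and has derivative $O(\tau_n)=o(1)$ on the real line. So $F_n$ is a distribution function for large $n$, and $F_n(t_0)=\theta_0$. The norm of the added term is at most $Cc_2$ in case (i), once $A\eps\le1$, and at most $CA\eps$ in case (ii). Here $C$ does not depend on $A$. For a small $c_2$ independent of $A$, the function $F_n$ therefore belongs to the class for large $n$.

The likelihood ratio of $F_n$ to $F_0$ is $\prod_{i=1}^n(1+\tau_n\ell_i)$, where
$$\ell_i=\frac{F_n(T_i)-F_0(T_i)}{\tau_nF_0(T_i)\{1-F_0(T_i)\}}\{\Delta_i-F_0(T_i)\},$$
with $0/0=0$. The fraction equals $\{1+o(1)\}\eps\chi(T_i)\varphi_A\{(T_i-t_0)/(c_1\eps)\}$, uniformly in $T_i$. Under $F_0$ the $\ell_i$ are independent and centered, and $nE\ell_1^2\to c_3^2\int\varphi_A^2$, where $c_3^2=\theta_0(1-\theta_0)g(t_0)c_1$. By orthogonality,
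$$E\Big\{\prod_{i=1}^n(1+\tau_n\ell_i)-1-\tau_n\sum_{i=1}^n\ell_i\Big\}^2=(1+\tau_n^2E\ell_1^2)^n-1-n\tau_n^2E\ell_1^2=O(\tau_n^4).$$
Consequently
\begin{equation}\label{diff}
P_{F_n}(\theta_0\in\cC_n)-P_{F_0}(\theta_0\in\cC_n)=\tau_nE_{F_0}\Big(\mathbf 1_{\theta_0\in\cC_n}\sum_{i=1}^n\ell_i\Big)+O(\tau_n^2).
\end{equation}
By \eqref{limit}, \eqref{type} and the Cauchy--Schwarz inequality, replacing the event $\{\theta_0\in\cC_n\}$ by $\{-\kappa z<\gamma_n\le\kappa z\}$ changes the expectation by $o(1)$.

Now consider the process
$$u\mapsto c_3^{-1}\eps\sum_{i=1}^n(\Delta_i-\theta_0)(\mathbf 1_{T_i\le t_0+c_1\eps u}-\mathbf 1_{T_i\le t_0}).$$
The standard proof of \eqref{limit} \citep[Example 3.2.15]{VW96} shows that it converges to $\mathbb Z(u)+u^2$ and, through the switching relation and the argmin theorem, that the indicator of $\{-\kappa z<\gamma_n\le\kappa z\}$ converges with it to $\mathbf 1_\cE$. By the multivariate Lindeberg theorem this holds jointly with $\sum_{i=1}^n\ell_i\to c_3\int\varphi_A\,d\mathbb Z$. The sum is bounded in $L^2$, so the expectation in \eqref{diff} tends to $c_3\Psi(\varphi_A)$.

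By Lemma~\ref{lemSens} there is thus a $c>0$ with the following property: for every large $A$ and all sufficiently large $n$, the coverage error at one of $F_0$ and $F_n$ is at least $c\tau_n$. This gives, in the two cases,
$$\liminf_n n^{(s-1)/3}\err(\cC_n,\mathcal H_s)\ge cc_2A^{s-1},\qquad\limsup_n n^{-1/3}\log\frac1{\err(\cC_n,\mathcal A)}\le\frac{3a}{c_1A}.$$
Let $A\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thmCons}}

We prove a local limit theorem for the conditioning statistic, fit the working model so that $S$ is the mean of that statistic, and then compute moment generating functions under $P_\theta^*$. Put
$$M=n^{1/3}h/d\to\infty,\qquad\eta=\{d^3/(nh)\}^{1/2}=hM^{-3/2}\to0,$$
so that $b=\eps M^{1/2}$. With probability tending to one $m\asymp nh$. We work on this event, where $n^{2/3}\le m\le n$ for large $n$ and $m/d^3\to\infty$. Given $\cI$, the points $x_i$, $i\in\cI$, are independent, and for large $n$ their common density on $[-1,1]$ lies between $1/4$ and $1$. Integrals in $x$ are over $[-1,1]$ unless a range is shown.

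Let $\bar\psi$ be the vector of orthonormal Legendre polynomials $(j+1/2)^{1/2}P_j$, $0\le j\le d$. Put $w(x)=m^{-1/2}|\bar\psi(x)|$ and $w_i=w(x_i)$. Then $mw(x)^2$ is the maximum of $q(x)^2/\int q^2$ over nonzero $q\in\cP$, and $|\psi|\le m^{1/2}w$. We use the classical estimates $|P_j|\le1$, $P_j(x)^2\le2/\{\pi j(1-x^2)^{1/2}\}$ for $j\ge1$ \citep[Theorem 7.3.3]{S75}, and $P_{2j}(0)^2\asymp1/(j+1)$. They yield
\begin{equation}\label{wbound}
w(x)^2\le\frac Cm\min\{d^2,\ d(1-x^2)^{-1/2}\},\qquad w(0)^2\asymp\frac dm\asymp\frac{\eps^2}M.
\end{equation}
The expected squared Frobenius distance of $m^{-1}\sum_i\bar\psi(x_i)\bar\psi(x_i)^\top$ from its mean is at most $m^{-1}\int|\bar\psi|^4\le Cd^3/m\to0$. Also, $(1-x^2)^{-3/4}$ is integrable. Hence
\begin{equation}\label{design}
\frac m8\int q^2\le{\sum}_iq(x_i)^2\le2m\int q^2\quad(q\in\cP),\qquad{\sum}_iw_i^3=O_p(\eta),
\end{equation}
where the inequalities hold with probability tending to one. We assume them from now on.

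For a vector $\nu\in(0,1)^{\cI}$, let $\dens_\nu$ be the density of $\sum_iY_i\psi_i+\rho Z'$, given the $T_i$, when the $Y_i$ are independent Bernoulli$(\nu_i)$. Put $\sigma_i^2=\nu_i(1-\nu_i)$, $\mu_\nu=\sum_i\nu_i\psi_i$ and $\Sigma_\nu=\sum_i\sigma_i^2\psi_i\psi_i^\top$.

\begin{lemma}\label{lemLLT}
Fix $c_0\in(0,1/2)$. Uniformly in $\nu\in[c_0,1-c_0]^{\cI}$ and $y\in\mathbb R^d$,
$$(2\pi)^{d/2}(\det\Sigma_\nu)^{1/2}\,\dens_\nu(y)=\exp\big\{-\tfrac12|\Sigma_\nu^{-1/2}(y-\mu_\nu)|^2\big\}+o_p(1).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemLLT}]
We use three inequalities for $q\in\cP$ \citep[Section 5.1]{BE95}. Markov's states that $\|q'\|\le d^2\|q\|$. Bernstein's states that $|q'(x)|\le d(1-x^2)^{-1/2}\|q\|$. Remez's implies that $\|q\|\le\exp(Cd\sqrt r)$ if $|q|\le1$ outside a subset of $[-1,1]$ of measure $r\le1$.

\smallskip\noindent{\it Large frequencies.} For $\xi\in\mathbb R^d$ put
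$$q_\xi=\xi^\top\psi,\qquad\Omega(\xi)=\int(1-\cos q_\xi),\qquad\Xi=\{\xi:\|q_\xi\|\ge1\}.$$
We have $|1-\nu_i+\nu_ie^{\mathrm iu}|^2=1-2\sigma_i^2(1-\cos u)$. So the characteristic function of $\dens_\nu$ has modulus at most
$$\exp\Big[-c{\sum}_i\{1-\cos q_\xi(x_i)\}-\rho^2|\xi|^2/2\Big].$$
This bound is free of $\nu$, and its expectation given $\cI$ is at most $\exp\{-cm\Omega(\xi)-\rho^2|\xi|^2/2\}$. We claim that
\begin{equation}\label{high}
m^{d/2}\int_\Xi\exp\{-cm\Omega(\xi)-\rho^2|\xi|^2/2\}\,d\xi\to0.
\end{equation}
Note that $|\xi|/\sqrt2\le\|q_\xi\|\le(d+1)|\xi|$. In particular $\{\xi:\|q_\xi\|\le r\}$ has volume at most $(3r)^d$. Next, let $I\subset[-1,1]$ be an interval containing $0$ with $r=\max_I|q_\xi|\ge1$. Since $q_\xi(0)=0$, a change of variables gives
\begin{equation}\label{coarea}
\Omega(\xi)\ge\frac{r-\sin r}{\max_I|q_\xi'|}\ge\frac{cr}{\max_I|q_\xi'|}.
\end{equation}
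Let $a_0=1-1/(2d)$ and $I_0=[-a_0,a_0]$. We cover $\Xi$ by four regions.

(a) {\it $\|q_\xi\|\ge1$ and $\max_{I_0}|q_\xi|<1$.} By \eqref{coarea} and Markov's inequality, $\Omega\ge c/d^2$. Also $\Omega\ge c\int_{I_0}q_\xi^2$. The map $q\mapsto q(a_0\,\cdot)$ on $\cP_0$ has eigenvalues $a_0,\dots,a_0^d$, so the quadratic form $\xi\mapsto\int_{I_0}q_\xi^2$ has determinant $a_0^{d(d+2)}\ge C^{-d}$. Average the two bounds on $\Omega$ and evaluate the Gaussian integral. The contribution to \eqref{high} is at most $C^d\exp(-cm/d^2)\to0$.

(b) {\it $\|q_\xi\|<n^2$ and $\max_{I_0}|q_\xi|\ge1$.} Let $l=\lceil2\log_2n\rceil$. Take symmetric intervals $I_0\subset\dots\subset I_l=[-1,1]$ with equally spaced endpoints. For some $j<l$ we have $\max_{I_{j+1}}|q_\xi|\le2\max_{I_j}|q_\xi|$. Bernstein's inequality on $I_{j+1}$ gives $\max_{I_j}|q_\xi'|\le Cd(dl)^{1/2}\max_{I_j}|q_\xi|$. By \eqref{coarea}, $\Omega\ge cd^{-3/2}l^{-1/2}$. The contribution is at most $\exp(Cd\log n-cmd^{-3/2}l^{-1/2})$. It tends to zero because $d^{5/2}\le m^{5/6}$ and $m\ge n^{2/3}$.

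(c) {\it $n^j\le\|q_\xi\|<n^{j+1}$ for some $2\le j\le3d$.} Since $\|q_\xi'\|\ge\|q_\xi\|$, Remez's inequality applied to $q_\xi'/n$ shows that the set $\{x\in[-1,1]:|q_\xi'(x)|>n\}$ has measure at least $c\min\{1,(j\log n/d)^2\}$. This set is a union of at most $3d$ intervals on which $q_\xi'$ is monotone. On each of them, integration by parts bounds the absolute value of the integral of $\cos q_\xi$ by $C/n$. As $d/n=o(d^{-2})$, we get $\Omega\ge c\min\{1,(j\log n/d)^2\}$. The contribution is at most
$$\sum_{j=2}^{3d}\exp\big[Cdj\log n-cm\min\{1,(j\log n/d)^2\}\big].$$
Both $m/d^3$ and $m/(d^2\log n)$ diverge. So for large $n$ the $j$th term is at most $n^{-dj}$, for all $j$, and the sum tends to zero.

(d) {\it $\|q_\xi\|\ge n^{3d+1}$.} Here $\rho|\xi|\ge n^{2d}$. The Gaussian factor alone bounds the contribution by $C^dn^{2d^2}\exp(-n^{4d}/4)\to0$.

This proves \eqref{high}. Since $\det\Sigma_\nu\le m^{d/2}$ by \eqref{design}, the part of the Fourier inversion integral over $\Xi$ contributes $o_p(1)$ to the left side of the lemma, uniformly in $\nu$ and $y$.

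\smallskip\noindent{\it Small frequencies.} Put $\zeta=\Sigma_\nu^{1/2}\xi$, $e_i=\sigma_i\Sigma_\nu^{-1/2}\psi_i$ and $s_i=|e_i|^2$, discarding any $i$ with $s_i=0$. Then $\sum_ie_ie_i^\top=I_d$, $\sum_is_i=d$ and $s_i\le Cw_i^2$. Let $\phi_i$ be the characteristic function of $(Y_i-\nu_i)/\sigma_i$, and set
$$N(\zeta)=\mathbf 1_{\xi\notin\Xi}\ \exp\{|\zeta|^2/2-\rho^2|\xi|^2/2\}\ {\prod}_i\phi_i(e_i^\top\zeta).$$
Let $E_\zeta$ denote expectation for $\zeta\sim N(0,I_d)$. By Fourier inversion it remains to prove that $E_\zeta|N-1|\to0$. It is enough to do so along any sequence of vectors $\nu$ and of designs that satisfy the inequalities in \eqref{design} and have $\sum_iw_i^3\to0$.

For $\xi\notin\Xi$ we have $|e_i^\top\zeta|\le\sigma_i$. For $|u|\le\sigma_i$,
\begin{equation}\label{cf}
|\log\phi_i(u)+u^2/2|\le C|u|^3,\qquad|\phi_i(u)|\le\exp\{-u^2/2+u^4/(24\sigma_i^2)\}.
\end{equation}
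The expectations $E_\zeta\|q_\xi\|^2\le Cd^3/m$, $E_\zeta\rho^2|\xi|^2$ and $E_\zeta\sum_i|e_i^\top\zeta|^3\le C\sum_iw_i^3$ all tend to zero. So $N\to1$ in probability under the law of $\zeta$.

The geometric Brascamp--Lieb inequality \citep{B89} states that, when $\sum_ie_ie_i^\top=I_d$ and the functions $g_i\ge0$ are integrable,
$$\int_{\mathbb R^d}{\prod}_ig_i(e_i^\top\zeta/|e_i|)^{s_i}\,d\zeta\le{\prod}_i\Big(\int_{\mathbb R}g_i\Big)^{s_i}.$$
Take $g_i(v)=|\phi_i(s_i^{1/2}v)|^{1/s_i}$ for $s_i^{1/2}|v|\le\sigma_i$, and $g_i=0$ elsewhere. By \eqref{cf}, $g_i(v)\le\exp\{-v^2/2+\min(Cs_iv^4,v^2/24)\}$, so $\int g_i\le(2\pi)^{1/2}(1+Cs_i)$. Therefore
$$E_\zeta|N|\le\exp\Big(C{\sum}_is_i^2\Big)\to1.$$
The variable $|N-1|-|N|+1$ lies in $[0,2]$ and tends to zero in probability. Its expectation tends to zero, and hence so does $E_\zeta|N-1|$.
\end{proof}

We next fit the working model. By \eqref{approx}, $(nh)^{1/2}\|L_h-p_n\|=o(M^{3/2})$. So we can choose a deterministic sequence $B$ with
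$$M+(nh)^{1/2}\|L_h-p_n\|=o(B),\qquad B=o(M^{3/2}).$$
Put $b_1=B\eps M^{-1/2}$ and $\Theta_n=[\theta_0-b_1,\theta_0+b_1]$. Then
\begin{equation}\label{scales}
b_1\asymp Bw(0),\qquad b=o(b_1),\qquad b_1=o(h),\qquad B\eta=o(h).
\end{equation}
For $q\in\cP$ write $|q|_m^2=\sum_iq(x_i)^2$ and $\|q\|_w=\|q/w\|$. By \eqref{design}, $\|q\|_w\le C|q|_m$.

Let $v_i=\Lambda'(p_n(x_i))$. Let $k$ minimize $\sum_iv_ik(x_i)^2$ over $k\in\cP$ with $k(0)=1$. By \eqref{design} and the extremal property of $w$,
\begin{equation}\label{kernel}
{\sum}_iv_ik(x_i)\psi_i=0,\qquad|k|_m\asymp1/w(0),\qquad\int k^2\le C.
\end{equation}

\begin{lemma}\label{lemFit}
With probability tending to one, for every $\theta\in\Theta_n$ there is a $p_\theta\in\cP$ such that the probabilities $\nu_i=\Lambda(p_\theta(x_i))$ satisfy $\mu_\nu=S$, and such that:
\begin{itemize}
\item[\textup{(i)}] $\Lambda(p_\theta(x))=\theta+\{f(t_0)+o_p(1)\}hx$, uniformly in $\theta\in\Theta_n$ and $|x|\le1$;
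\item[\textup{(ii)}] for $\theta=\theta_0\pm b_1$, we have $\pm\sum_ik(x_i)(\nu_i-\Delta_i)\ge cB|k|_m$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemFit}]
Put $\nu_i^0=\Lambda(p_n(x_i))$ and $\Sigma_0=\sum_iv_i\psi_i\psi_i^\top$. For $y\in\mathbb R^{\cI}$ define $Hy=\psi^\top\Sigma_0^{-1}\sum_i\psi_iy_i\in\cP_0$. By \eqref{design},
\begin{equation}\label{H}
\|Hy\|_w\le C|y|,\qquad\|Hy\|_w\le C{\sum}_iw_i|y_i|.
\end{equation}
Let $u_0=H\{(\Delta_i-F(T_i))_i\}$. Given the $T_i$, the first bound implies $Eu_0(x)^2\le Cw(x)^2$. Let $r_i(t)=\Lambda(p_n(x_i)+t)-\nu_i^0-v_it$. Then $r_i(0)=0$ and $|r_i(t)-r_i(t')|\le C(|t|+|t'|)|t-t'|$.

Put $\delta=\Lambda^{-1}(\theta)-L(t_0)$. By \eqref{scales} and \eqref{kernel}, $\|\delta k\|_w\le CB$. We look for $p_\theta=p_n+D$, where $D=\delta k+u_0+u$ and $u\in\cP_0$. By \eqref{kernel}, the equation $\mu_\nu=S$ is equivalent to
\begin{equation}\label{fixed}
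u=H\{(F(T_i)-\nu_i^0)_i\}+\rho\psi^\top\Sigma_0^{-1}Z-H\{(r_i(D(x_i)))_i\}.
\end{equation}
The first two terms on the right have $\|\cdot\|_w$ norm $o_p(B)$, by \eqref{H} and the choice of $B$. Uniformly over $\|u\|_w\le B$ and $\theta\in\Theta_n$,
\begin{equation}\label{quad}
{\sum}_iw_i|r_i(D(x_i))|\le C{\sum}_iw_iu_0(x_i)^2+CB^2{\sum}_iw_i^3=O_p(B^2\eta)=o_p(B).
\end{equation}
On the same ball, the right side of \eqref{fixed} is Lipschitz in $u$ with constant at most
$$C{\sum}_iw_i^2\{|u_0(x_i)|+Bw_i\}=O_p(B\eta)=o_p(1).$$
With probability tending to one it is therefore a contraction of the ball into itself for every $\theta\in\Theta_n$. Its fixed point defines $p_\theta$.

(i) We first show that, for a small $c>0$ and every $q\in\cP$, the polynomial $\bar q(x)=\{q(x)-q(0)\}/x$ satisfies
\begin{equation}\label{slope}
\|\bar q\|^2\le Cd\int_{c/d<|x|\le1}\frac{q(x)^2}{x^2}\,dx+Cd^2q(0)^2+Cd^2\int q^2.
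\end{equation}
For $|x|\le1/2$, \eqref{wbound} gives $\bar q(x)^2\le Cd\int\bar q^2$. For small $c$, the interval $[-c/d,c/d]$ thus carries at most half of $\int\bar q^2$. Bounding the rest of the integral through $\bar q^2\le2\{q^2+q(0)^2\}/x^2$ gives \eqref{slope} on $|x|\le1/2$. For $|x|>1/2$ we use $\bar q(x)^2\le16\|q\|^2\le Cd^2\int q^2$.

If $q^2$ is replaced by $w^2$, the right side of \eqref{slope} is at most $Cd^3/m\le C\eta^2$, by \eqref{wbound}. Apply \eqref{slope} to $u_0$, taking expectations, and to $\delta k+u$, which is bounded by $CBw$. We obtain $|D(x)-D(0)|\le O_p(B\eta)|x|=o_p(h)|x|$. By \eqref{approx} and the continuity of $L'$,
$$p_\theta(x)=\Lambda^{-1}(\theta)+\{L'(t_0)+o_p(1)\}hx.$$
Applying $\Lambda$ proves (i).

(ii) Since $u_0+u\in\cP_0$, \eqref{kernel} gives
$${\sum}_ik(x_i)(\nu_i-\Delta_i)=\delta{\sum}_iv_ik(x_i)^2+{\sum}_ik(x_i)r_i(D(x_i))+{\sum}_ik(x_i)(\nu_i^0-\Delta_i).$$
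For $\theta=\theta_0\pm b_1$ the first term has sign $\pm$ and modulus at least $cB|k|_m$. The second is $o_p(B)|k|_m$ by \eqref{quad}. As $k$ depends on the data only through the $T_i$, the third is $O_p(1+m^{1/2}\|L_h-p_n\|)|k|_m=o_p(B)|k|_m$.
\end{proof}

In the rest of this subsection $\nu$ denotes the fitted vector of Lemma~\ref{lemFit}, and $E_\nu$ denotes expectation for independent Bernoulli$(\nu_i)$ variables $Y_i$.

\begin{lemma}\label{lemMGF}
With probability tending to one, for all $\theta\in\Theta_n$ and $\lambda\in\mathbb R^{\cI}$,
\begin{equation}\label{fourth}
E_\theta^*\Big\{{\sum}_i\lambda_i(\Delta_i^*-\nu_i)\Big\}^4\le C|\lambda|^4.
\end{equation}
Moreover, for each fixed $A$,
\begin{equation}\label{mgf}
E_\theta^*\exp\Big\{{\sum}_i\lambda_i(\Delta_i^*-\nu_i)\Big\}=\{1+o_p(1)\}\,E_\nu\exp\Big\{{\sum}_i\lambda_i(Y_i-\nu_i)\Big\},
\end{equation}
uniformly over $\theta\in\Theta_n$ and over $\lambda$ with $\max_i|\lambda_i|\le1$, $|\lambda|\le A$ and $\sum_i|\lambda_i|w_i\le AM^{-1/2}$.
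\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemMGF}]
Write $p_\theta=\Lambda^{-1}(\theta)+\beta^\top\psi$. By Lemma~\ref{lemFit}(i), $|\beta|\le C$. Put $y=S-\rho^2\beta=\mu_\nu-\rho^2\beta$. For $\max_i|\lambda_i|\le1$ let $\nu_i^\lambda=\Lambda(p_\theta(x_i)+\lambda_i)$. These probabilities stay in a fixed interval $[c_0,1-c_0]$. By \eqref{cond} and Bayes' formula, the ratio of the two expectations in \eqref{mgf} is $\dens_{\nu^\lambda}(y)/\dens_\nu(y)$. By Lemma~\ref{lemLLT} this equals
$$\Big(\frac{\det\Sigma_\nu}{\det\Sigma_{\nu^\lambda}}\Big)^{1/2}\Big[\exp\big\{-\tfrac12|\Sigma_{\nu^\lambda}^{-1/2}(y-\mu_{\nu^\lambda})|^2\big\}+o_p(1)\Big].$$
Differentiating the log determinant along $t\lambda$, $0\le t\le1$, and using \eqref{design}, we get
$$|\log\det\Sigma_{\nu^\lambda}-\log\det\Sigma_\nu|\le C{\sum}_i|\lambda_i|w_i^2\le C|\lambda|\Big({\sum}_iw_i^4\Big)^{1/2}=o_p(1)|\lambda|.$$
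Also $|\Sigma_{\nu^\lambda}^{-1/2}(y-\mu_{\nu^\lambda})|\le C\sum_i|\lambda_i|w_i+C\rho^2$. This proves \eqref{mgf}.

For $|\lambda|\le1$ the same formula bounds the ratio by $2$, with probability tending to one. Hoeffding's lemma bounds the expectation under $E_\nu$ by $e^{1/8}$. Applying this to $\pm\lambda$ gives \eqref{fourth} for unit vectors, and homogeneity gives it in general.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCons}]
We first prove \eqref{consistency} with the supremum taken over the larger set $\Theta_n$. Relabel all $n$ observations by consecutive integers $j$ in increasing order of time, with $j=0$ for the last time not exceeding $t_0$. For observations outside $\cI$ put $\nu_j=F(T_j)$. Fix $x\in\mathbb R$ and define two-sided sequences by $\Gamma_0=W_0=0$ and
$$\Gamma_j-\Gamma_{j-1}=\Delta_j^*-\theta-\eps x,\qquad W_j-W_{j-1}=\Delta_j^*-\nu_j.$$
The max-min formula for isotonic regression gives
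\begin{equation}\label{switch}
\tilde F_n^*(t_0)\le\theta+\eps x\quad\text{if and only if}\quad\min_{j\ge0}\Gamma_j\le\min_{j<0}\Gamma_j.
\end{equation}

Consider first the drift $\Gamma_j-W_j$. By binomial tail bounds, $G(T_j)-G(t_0)=\{1+o_p(1)\}j/n$, uniformly in $|j|\ge n^{1/2}$. With Lemma~\ref{lemFit}(i) and $\eps=o(h)$, this yields
\begin{equation}\label{drift}
\eps(\Gamma-W)_{\lfloor un^{2/3}\rfloor}\to\frac{f(t_0)}{2g(t_0)}u^2-xu
\end{equation}
in probability, uniformly in $\theta\in\Theta_n$ and locally uniformly in $u$. Next use Lemma~\ref{lemFit}(i) inside $\cI$, and the monotonicity of $F$ together with $b_1=o(h)$ outside $\cI$. With probability tending to one, $\nu_j-\theta$ has the sign of $T_j-t_0$ for all $j$, and $|\nu_j-\theta|\ge c|j|/n$ for all $|j|\ge n^{2/3}$. Thus, for $A$ large enough depending on $x$,
\begin{equation}\label{driftlow}
\Gamma_j-W_j\ge cj^2/n\qquad(|j|\ge An^{2/3},\ \theta\in\Theta_n).
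\end{equation}

Split $W=W^{\rm in}+W^{\rm out}$ according to whether an increment comes from $\cI$. The part $W^{\rm out}$ depends only on the original data. With probability tending to one it vanishes for $|j|\le cnh$. Kolmogorov's inequality on dyadic blocks therefore gives
\begin{equation}\label{out}
\max_{j\ne0}n|W_j^{\rm out}|/j^2=O_p\{(nh^3)^{-1/2}\}=o_p(1).
\end{equation}

There are events of probability tending to one on which all the preceding estimates hold, with every $o_p(1)$ term bounded by a deterministic null sequence. Take any sequence of data from these events and any sequence $\theta\in\Theta_n$.

Apply \eqref{mgf} with $\lambda_j=\eps\varphi(jn^{-2/3})$, where $\varphi$ is a compactly supported step function. The $O(n^{2/3})$ indices involved have $|x_j|\le1/2$, so $w_j\le C\eps M^{-1/2}$ by \eqref{wbound}. The conditions on $\lambda$ therefore hold. Since $\nu_j\to\theta_0$ uniformly over these indices, the left side of \eqref{mgf} tends to $\exp\{\frac12\theta_0(1-\theta_0)\int_{\mathbb R}\varphi^2\}$. So under $P_\theta^*$ the finite dimensional distributions of $\eps W_{\lfloor un^{2/3}\rfloor}$ converge to those of $\{\theta_0(1-\theta_0)\}^{1/2}\mathbb Z(u)$.

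By \eqref{fourth}, $E^*_\theta(W^{\rm in}_j-W^{\rm in}_{j'})^4\le C(j-j')^2$. By Theorem 12.2 of \citet{B68}, such a bound implies
$$P_\theta^*\Big(\max_{j:|j-j'|\le l}|W_j^{\rm in}-W_{j'}^{\rm in}|\ge t\Big)\le Cl^2/t^4\qquad(t>0).$$
This gives tightness of the rescaled process on compact sets. Summed over dyadic blocks and combined with \eqref{driftlow} and \eqref{out}, it also gives
$$P_\theta^*(\Gamma_j\le0\text{ for some }|j|\ge An^{2/3})\le CA^{-6}.$$
So the minimizers of $\Gamma$ are of order $n^{2/3}$. By \eqref{drift} and the argmin theorem, the probability of \eqref{switch} converges to
$$P\Big(\arg\min_u\Big[\{\theta_0(1-\theta_0)\}^{1/2}\mathbb Z(u)+\frac{f(t_0)}{2g(t_0)}u^2-xu\Big]\ge0\Big)=P(\kappa\mathbb C\le x).$$
The equality follows from Brownian scaling and the symmetry of $\mathbb C$. As the sequences were arbitrary, the convergence holds in probability, uniformly over $\Theta_n$. It is uniform in $x$ by monotonicity and continuity of the limit. This proves \eqref{consistency}.

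We turn to \eqref{type}. Since $b/\eps\to\infty$, condition \eqref{guard} holds for all $\theta\in\Theta_n$ with probability tending to one. Hence, uniformly on $\Theta_n$, $V_n(\theta)$ differs by $o_p(1)$ from the distribution function of $\kappa\mathbb C$ evaluated at $n^{1/3}\{\tilde F_n(t_0)-\theta\}$. That distribution function is strictly increasing, so $\cC_n^*\cap\Theta_n$ satisfies \eqref{type}. It remains to show that $\cC_n^*\subset\Theta_n$ with probability tending to one. We treat $\theta>\theta_0+b_1$; the other side is symmetric.

First take $\theta=\theta_0+b_1$. By Lemma~\ref{lemFit}(ii) and \eqref{fourth}, with bootstrap probability tending to one,
$${\sum}_ik(x_i)(\Delta_i^*-\Delta_i)\ge cB|k|_m\to\infty.$$
In \eqref{boot}, the ratio of the weight of $y$ to that of the observed vector is at most
$$C^m\exp\Big\{\frac{|Z|^2}2-\frac{|S-\sum_iy_i\psi_i|^2}{2\rho^2}\Big\}.$$
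There are $2^m$ vectors $y$, and $|Z|^2\le m$ with probability tending to one. It follows that $|\sum_i(\Delta_i^*-\Delta_i)\psi_i|\le C\rho m^{1/2}\to0$ with bootstrap probability tending to one. By \eqref{kernel}, $k=1+\beta_k^\top\psi$ with $|\beta_k|\le C$. We conclude that
\begin{equation}\label{count}
P^*_{\theta_0+b_1}\Big({\sum}_i\Delta_i^*\le{\sum}_i\Delta_i\Big)\to0\quad\text{in probability}.
\end{equation}

Now consider all $\theta>\theta_0+b_1$ together. By \eqref{limit} and \eqref{scales}, with probability tending to one $\tilde F_n(t_0)<\theta-b$ for all of them. If \eqref{guard} holds at $\theta$, then
$$V_n(\theta)\le P_\theta^*\{\tilde F_n^*(t_0)<\theta-b\}<\alpha/2.$$
If it fails, then $V_n(\theta)\le P_\theta^*(\sum_i\Delta_i^*\le\sum_i\Delta_i)$. The family \eqref{boot} has monotone likelihood ratio in $\sum_iy_i$, so this is at most the probability in \eqref{count}. Thus, with probability tending to one, no such $\theta$ belongs to $\cC_n^*$.
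\end{proof}

\subsection{Proof of Theorem \ref{thmMain}}

In both parts necessity follows from Theorem~\ref{thmLower}. For sufficiency we average the bound of Theorem~\ref{thmFinite} over the $T_i$, using $Em^{1/2}\le C(nh)^{1/2}$.

(i) For large $n$, the Taylor polynomial $p$ of $L_h$ of degree $\lceil s\rceil-1$ belongs to $\cP$. It satisfies $\|L_h-p\|\le Ch^s$ and $\|p-p(0)\|\le C$, uniformly over $\mathcal H_s$. Hence
$$\err(\cC_n^*,\mathcal H_s)\le C(nh)^{1/2}h^s+Cn^{-d}=O(\omega_n^{2s+1}n^{-(s-1)/3}).$$
We have $h\to0$ and $n^{1/3}h/d\to\infty$. The linear Taylor polynomial satisfies \eqref{approx}, because both errors are $O(h^{\min(s,2)})$ while $h\le n^{-1/3}\log^2n$ and $d\le1+\log n$. So $\cC_n^*$ is of Chernoff type by Theorem~\ref{thmCons}. Given $r_n$ with $n^{(s-1)/3}r_n\to\infty$, take $\omega_n=\min\{\log n,(n^{(s-1)/3}r_n)^{1/(2s+1)}\}$.

(ii) Here $d=o(n^{1/3})$, so $h\to0$ and $n^{1/3}h/d=1/h\to\infty$. Let $p$ be the Taylor polynomial of $L_h$ of degree $d$. For $h\le a/2$, Cauchy's estimates give
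$$\|L_h-p\|\le2K(h/a)^{d+1},\qquad\|L_h'-p'\|\le Ch^2,\qquad\|p-p(0)\|\le C,$$
uniformly over $\mathcal A$. Thus \eqref{approx} holds and $\cC_n^*$ is of Chernoff type. Finally, for large $n$,
$$\err(\cC_n^*,\mathcal A)\le Cn^{1/2}(h/a)^{d+1}+Cn^{-d}\le Cn^{1/2}e^{-d}\le r_n.\quad\rule{0.5em}{0.5em}$$

\end{document}
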